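# A Short Convergence Proof for Nonparametric Adaptive Learning with Feedback, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

Chen and White (1998, Theorem 2.1) assert that bounded Hilbert-valued learning with feedback asymptotically follows a mean differential equation. They also assert weak convergence to its stable equilibria when the estimates keep returning to a weakly compact part of the domain of attraction. As printed, the theorem is false. We give a short proof of both conclusions, with stability understood in the weak topology, after adding three conditions. The updates must be continuous uniformly in time, and the feedback tolerance must not depend on the time window. The norm-continuous case also requires weak equicontinuity in the parameter or norm-precompact estimates. Counterexamples show that none of these conditions can be dropped and that norm stability does not suffice. The proof differentiates the limit path, using one window and one frozen parameter. *Journal of Economic Literature* Classification Numbers: C14, C62, D83.

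## 1. INTRODUCTION

Adaptive learning is commonly modeled as a stochastic approximation algorithm [14] whose data respond to the learner's own estimates. Its long-run behavior is then read from a mean ordinary differential equation (ODE), as in [6, 8, 12]. Chen and White ([3], CW) let the object of learning be a function. Their main result, Theorem 2.1, carries a theorem of Kushner and Clark ([8, Theorem 2.5.2], KC) over to a Hilbert space and allows the update rule to change over time.

How much work does such a result require? To identify the limiting ODE, CW introduce a shrinking mesh, group the observations into blocks, build two auxiliary step functions, and split one of them into three terms. The crucial claim, that the other is negligible, is made without details. For convergence to equilibrium, the reader is sent to KC.

This paper gives a short, complete argument for both steps. **It does not prove the statement exactly as printed, because that statement is false**, even for deterministic algorithms with mean ODE $\dot\theta=-\theta$. We keep both of CW's cases and both conclusions, and add three conditions, none of which can be omitted. CW do not name the topology in which stability is meant. We use the weak topology, and show that the theorem fails with the norm topology. We require no Lipschitz condition, Lyapunov function, or uniqueness of ODE solutions.

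The simplification comes from identifying the *derivative* of a limit path instead of its integral. Over a fixed interval the estimate moves, so one must freeze it at many values and sum the errors. To compute a derivative at one instant, it suffices to freeze it once. A translate of a limit path is another limit path, so the instant may be taken to be zero. The identification of the ODE thus reduces to a single identity, (b.2) below.

The individual tools have earlier sources. Compactness of shifted interpolations is KC's method, used in Hilbert space in [9]. Freezing the parameter over a short window goes back to [12], and CW use it for a Lyapunov estimate in their Lemma B.1. Studying a Lipschitz limit through its derivative is familiar from fluid models of queues [4]. Our last step is a version of KC's crossing argument (compare [1, Section 6]), arranged so that the durations of the crossings play no role. What we add is the combination of these tools that removes the block construction, together with the corrections.

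We know of no other proof of CW's theorem. The nearest arguments use more apparatus or cover less. The finite-dimensional averaging proofs in [10, Chapter 6] and [11] use a subdivision of the time interval or an interchange of limits. The treatments in [1, 2, 13] start from noise that is negligible along the actual estimates, which under feedback is the point at issue. The elementary infinite-dimensional proofs in [5, 7] concern a single globally attracting root and do not average out feedback.

Section 2 states the algorithm and the theorem. Section 3 gives sufficient conditions for the added uniformity assumptions. Section 4 presents four counterexamples, and Section 5 summarizes. Technical definitions are collected in Appendix A and all proofs in Appendix B.

## 2. THE ALGORITHM AND ALMOST-SURE CONVERGENCE

### 2.1. *The Algorithm*

Let $\mathbb H$ be a real separable Hilbert space, and let $\Xi$ be a closed bounded convex subset of another such space, with norm $\|\cdot\|_\Xi$. Let $d$ and $d_\Xi$ be metrics that induce the respective weak topologies on bounded sets. A *ball* is a closed ball of positive radius about the origin. The algorithm is

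$$
\hat\theta_{n+1}=\hat\theta_n+a_nM_n(\hat\xi_n,\hat\theta_n),\qquad
\hat\xi_{n+1}=R_n(\hat\xi_0,\dots,\hat\xi_n;\ \hat\theta_0,\dots,\hat\theta_{n+1};\ Z_{n+1}).
\tag{2.1}
$$

We retain CW's labels for their assumptions. Three of them serve only to define the process.

*Assumptions A.1, A.4, A.5.* $\{Z_n\}$ is an exogenous process on a complete probability space, with values in a real separable Hilbert space. Each $R_n$ is a Borel map into $\Xi$. The initial values are measurable and independent of $\{Z_n\}$, and $\hat\theta_0$ is bounded.

The gains satisfy the usual condition.

*Assumption A.2.* The $a_n$ are positive, nonincreasing, exogenous random numbers, and almost surely $a_n\to0$ and $\sum_n a_n=\infty$.

The updates may be continuous in either of two senses.

*Assumption A.3.* The maps $M_n:\Xi\times\mathbb H\to\mathbb H$ are measurable, and: (a) $\sup_n\sup_{\Xi\times K}\|M_n\|<\infty$ for every ball $K$; (b) each $M_n$ is weakly sequentially continuous.

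*Assumption A.3′.* As A.3, except that in (b) each $M_n$ is uniformly norm continuous on bounded sets.

Put $t_n=\sum_{i<n}a_i$ and $m(t)=\max\{n:t_n\le t\}$ for $t\ge0$. For a sequence $\mu$ in $\mathbb H$, let $\xi_n(\mu)$ be generated from $\hat\xi_0$ by the second equation of (2.1), with $\mu$ in place of the estimates. Write $\xi_n(\theta)$ when $\mu$ is constantly $\theta$. The next assumption says that the updates average to a measurable map $\bar M:\mathbb H\to\mathbb H$ when the parameter is frozen. Define

$$
S_\theta(u,v)=\sum_{m(u)\le i<m(v)}a_i\,[M_i(\xi_i(\theta),\theta)-\bar M(\theta)].
$$

*Assumption A.6.* (a) $\bar M$ is weakly sequentially continuous; (b) for all $\theta\in\mathbb H$, $T>0$ and $\varepsilon>0$,

$$
\lim_n\mathbb P\Big[\sup_{j\ge n}\ \max_{0\le t\le T}d\big(S_\theta(jT,jT+t),0\big)\ge\varepsilon\Big]=0 .
$$

*Assumption A.6′.* (a) $\bar M$ is uniformly norm continuous on bounded sets; (b) A.6(b) holds with the norm distance in place of $d$.

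The feedback assumptions A.7 and A.7′ are stated in Appendix A. Roughly, if two slowly varying parameter sequences are within $\delta$ on a late window $[t_n-q_2,t_n+q_1]$, then the states they generate are within $\varepsilon$ on $[t_n,t_n+q_1]$. CW consider two cases:

- **Case (1):** A.3, A.6 and A.7 hold.
- **Case (2):** A.3′, A.6′ and A.7′ hold.

### 2.2. *Three Additional Conditions*

Let $(\rho_\Xi,\rho)$ denote $(d_\Xi,d)$ in Case (1), and the two norm distances in Case (2). The first condition makes the continuity of $M_n$ uniform in $n$.

*Assumption U.1.* For every ball $K$, $h\in\mathbb H$ and $\varepsilon>0$ there is $\eta>0$ such that, for all $n$, all $\xi,\xi'\in\Xi$ and all $\theta,\theta'\in K$,

$$
\rho_\Xi(\xi,\xi')\le\eta\ \text{ and }\ \rho(\theta,\theta')\le\eta
\quad\Longrightarrow\quad
|\langle M_n(\xi,\theta)-M_n(\xi',\theta'),h\rangle|\le\varepsilon .
$$

For any single $n$ this follows from A.3(b) or A.3′(b). It is therefore automatic when $M_n$ does not depend on $n$. The second condition concerns an order of quantifiers.

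*Assumption U.2.* The number $\delta$ in A.7 or A.7′ can be chosen independently of $q_1$ and $q_2$.

The third connects norm continuity with weak convergence, and is automatic in finite dimensions.

*Assumption U.3 (Case (2) only).* Either (a) U.1 holds with $\rho=d$, while $\rho_\Xi$ remains the norm distance; or (b) $\{\hat\theta_n\}$ is almost surely relatively compact in norm.

### 2.3. *Almost-Sure Convergence*

Let $\theta^o$ be the piecewise linear path with $\theta^o(t_n)=\hat\theta_n$, extended by $\hat\theta_0$ to negative times, and put $\theta^n(t)=\theta^o(t_n+t)$. Solutions, stability and domains of attraction are defined in Appendix A.

**THEOREM 2.1.** *Assume A.1, A.2, A.4, A.5, U.1, U.2, and $\sup_n\|\hat\theta_n\|<\infty$ almost surely. Assume also either Case (1), or Case (2) together with U.3. Then, with probability one:*

(i) *Every subsequence of $\{\theta^n\}$ has a further subsequence that converges weakly, uniformly on bounded intervals. Every such limit solves $\dot\theta=\bar M(\theta)$.*

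(ii) *Let $\Theta^*$ be the union of a family $\mathcal A$ of bounded sets, each asymptotically stable for this ODE in the weak topology. If $\hat\theta_n$ lies infinitely often in a weakly compact set $C\subset da(\Theta^*)$, then $d(\hat\theta_n,A)\to0$ for some $A\in\mathcal A$. In particular,*

$$
\lim_n\ \inf_{\theta\in\Theta^*}|\langle\hat\theta_n-\theta,h\rangle|=0\qquad\text{for all }h\in\mathbb H .
\tag{2.2}
$$

*Remark 2.2.* (a) Taking the members of $\mathcal A$ to be the individual asymptotically stable equilibria gives CW's conclusion, and shows that the estimates converge weakly to a single equilibrium. The set $\Theta^*$ may be infinite or unbounded. Taking $\mathcal A$ to have one member gives the version in which a bounded $\Theta^*$ is stable as a set.

(b) The lack of U.1 and U.2 affects CW's proof just after their display (b.2), where the averaging error is declared negligible. The lack of U.3 affects the same step. It also affects a later one, where norm continuity of $\bar M$ is applied to a sequence known only to converge weakly.

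## 3. SUFFICIENT CONDITIONS FOR UNIFORMITY

Assumptions U.1 and U.2 hold for orthogonal series updates and for contractive feedback, respectively. The feedback condition below is CW's C.4(a, b), whose finite-dimensional antecedent is in [6].

**PROPOSITION 3.1.** (i) *Let $M_n=P_nM$, where $M$ is bounded on bounded sets and the $P_n$ are orthogonal projections with $P_nh\to h$ for every $h$. If $M$ is weakly sequentially continuous, then U.1 holds for the weak metrics. If $M$ is uniformly norm continuous on bounded sets, then U.1 holds for the norm distances.*

(ii) *Assume A.2 and almost surely bounded estimates. Let the feedback rule be $\xi_{n+1}=r_n(\xi_n,\theta_{n+1},Z_{n+1})$. Suppose there are $c\in[0,1)$ and, for each ball $K$, a constant $L_K>0$ such that*

$$
\|r_n(\xi,\theta,z)-r_n(\xi',\theta',z)\|_\Xi\le c\,\|\xi-\xi'\|_\Xi+L_K\,d(\theta,\theta')
$$

*for all $n,z,\xi,\xi'$ and all $\theta,\theta'\in K$. Then A.7 and A.7′, as stated in Appendix A, hold together with U.2.*

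For algorithms with both features, Case (1) of the theorem thus needs no additional hypothesis.

## 4. COUNTEREXAMPLES

All four examples are deterministic. Let $e_0,e_1,\dots$ be an orthonormal basis of an infinite-dimensional $\mathbb H$, and take

$$
a_n=\frac1{n+1},\qquad Z_n=0,\qquad d(\theta,\theta')=\sum_k2^{-k}|\langle\theta-\theta',e_k\rangle| .
$$

Each example prescribes a bounded Lipschitz curve $p$ and makes the estimates follow it. Write

$$
p_n=p(t_n),\qquad v_n=(p_{n+1}-p_n)/a_n,\qquad w_n=p_n+v_n ,
$$

and start at $\hat\theta_0=p_0$. All three sequences are bounded. Let $b:[0,\infty)\to\mathbb H$ be the piecewise linear curve with $b(k)=e_{k+1}$ for $k=0,1,\dots$. Then $\|b(t)\|^2\ge1/2$ for all $t$, while $b(t)\to0$ weakly as $t\to\infty$.

In the first three examples, $\bar M(\theta)=-\theta$. The origin is then globally asymptotically stable in both topologies, so nothing depends on how stability is interpreted.

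**EXAMPLE 4.1.** Updates That Are Not Equicontinuous.

Let $p(t)=(1+\exp(-t))e_0$ and $\Xi=\{0\}$. The numbers $\langle p_n,e_0\rangle$ strictly decrease, so there are Lipschitz functions $\varphi_n:\mathbb R\to[0,1]$ with pairwise disjoint supports and $\varphi_n(\langle p_n,e_0\rangle)=1$. Put

$$
M_n(\xi,\theta)=-\theta+\varphi_n(\langle\theta,e_0\rangle)\,w_n .
$$

**EXAMPLE 4.2.** Feedback That Detects Motion.

Let $p(t)=(\cos t)e_0+(\sin t)e_1$, let $\Xi$ be the ball of radius 2 in $\mathbb H$, and put $M_n(\xi,\theta)=-\theta+\xi$ and $\hat\xi_0=w_0$. Let $R_n$ equal $w_{n+1}$ if its last two parameter arguments differ, and $0$ otherwise.

**EXAMPLE 4.3.** Norm Continuity without Compactness.

Let $p=e_0+b$, and let $\Xi$ be a ball in $\mathbb H\times\mathbb H$ containing every $(p_n,w_n)$. Put $\hat\xi_0=(p_0,w_0)$ and $R_n\equiv(p_{n+1},w_{n+1})$, so there is no feedback. Use the time-invariant Lipschitz update

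$$
M_n\big((\xi^{(1)},\xi^{(2)}),\theta\big)=-\theta+\max\{0,\,1-2\|\theta-\xi^{(1)}\|\}\,\xi^{(2)} .
$$

**PROPOSITION 4.1.** *Examples 4.1 and 4.2 satisfy CW's printed hypotheses in both cases, and Example 4.3 satisfies them in Case (2). For $j=1,2,3$, Example 4.$j$ satisfies the two added assumptions other than U.$j$. In each example, both the ODE assertion in (i) and the conclusion (2.2) fail.*

The last example concerns the meaning of stability.

**EXAMPLE 4.4.** Stability in Norm.

Let $\Gamma=\{0\}\cup\{b(t):t\ge0\}$ and $\bar M(\theta)=-d(\theta,\Gamma)\,\theta$. The curve $p$ makes successive round trips $k=1,2,\dots$, the $k$th at speed $1/k$. It goes straight from $0$ to $e_k$, follows $b$ backward to $e_1$, and then retraces its route to $0$. Put $M_n(\xi,\theta)=\bar M(\theta)+\xi$. The states are the exogenous sequence $\hat\xi_n=v_n-\bar M(p_n)$, and $\Xi$ is a ball containing them.

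**PROPOSITION 4.2.** *Example 4.4 satisfies CW's printed hypotheses in both cases, as well as U.1–U.3. The origin is its only equilibrium that is asymptotically stable in norm. The estimates return infinitely often to a weakly compact subset of the origin's norm domain of attraction, but do not converge weakly to the origin.*

## 5. SUMMARY

Under U.1–U.3, and with stability taken in the weak topology, both conclusions of CW's main theorem follow from one frozen-parameter identity and one crossing argument. None of the three conditions can simply be deleted, although we do not claim that they are the weakest possible repairs.

We have not treated CW's truncated algorithm or their kernel applications. The kernel updates are not bounded uniformly in $n$, so they lie outside both the printed Theorem 2.1 and ours.

## APPENDIX A: DEFINITIONS AND CONDITIONS

A *solution* of the ODE is a norm-continuous path $x$ such that

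$$
\langle x(t)-x(0),h\rangle=\int_0^t\langle\bar M(x(s)),h\rangle\,ds\qquad\text{for all }t\text{ and all }h\in\mathbb H .
$$

Under A.6(a) or A.6′(a), $\bar M\circ x$ is weakly continuous, so this is equivalent to the Bochner integral equation.

A nonempty bounded set $A$ is *asymptotically stable in the weak topology* if, for every ball $K$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Every solution $x:[0,\infty)\to K$ with $d(x(0),A)\le\delta$ satisfies $d(x(t),A)<\varepsilon$ for all $t\ge0$, and $d(x(t),A)\to0$.

For $\Theta^*=\bigcup\mathcal A$, the *domain of attraction* $da(\Theta^*)$ consists of the points from which every bounded solution on $[0,\infty)$ satisfies $d(x(t),A)\to0$ for some $A\in\mathcal A$.

*Assumption A.7.* Outside one null set, for every ball $K$ and all $q_1,q_2,\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mu,\nu$ be two constant sequences in $K$, or one such sequence and the sequence of estimates. If, along an infinite subsequence $\{n'\}$,

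$$
\limsup_{n'}\ \sup_{-q_2\le s,\tau\le q_1}d\big(\mu_{m(t_{n'}+s)},\,\mu_{m(t_{n'}+\tau)}\big)\le\delta
\tag{a.1}
$$

and

$$
\limsup_{n'}\ \sup_{-q_2\le s\le q_1}d\big(\mu_{m(t_{n'}+s)},\,\nu_{m(t_{n'}+s)}\big)\le\delta ,
\tag{a.2}
$$

then

$$
\limsup_{n'}\ \max_{n'\le i\le m(t_{n'}+q_1)}d_\Xi\big(\xi_i(\mu),\xi_i(\nu)\big)\le\varepsilon .
\tag{a.3}
$$

*Assumption A.7′.* The same, with the norm distance in (a.3).

CW print $\sup_{n'}$ in (a.3) and do not let $\delta$ depend on $K$. Their version implies ours, so Theorem 2.1 covers it. The examples of Section 4 satisfy their stronger version.

Apart from elementary Hilbert space theory, the proofs use three textbook facts.

**(F1)** Balls and $\Xi$ are compact in their weak metrics. Consequently, on these sets, weakly continuous real functions are uniformly continuous for the weak metric, and the identity is uniformly continuous from the norm to the weak metric.

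**(F2)** (Arzelà–Ascoli.) An equicontinuous sequence of maps from $\mathbb R$ to a compact metric space has a subsequence converging uniformly on bounded intervals.

**(F3)** A Lipschitz real function on $\mathbb R$ is differentiable almost everywhere and is the integral of its derivative.

## APPENDIX B: MATHEMATICAL PROOFS

**Proof of Theorem 2.1.** Under U.3(a), take $\rho=d$ throughout. Let $D$ be a countable norm-dense subset of $\mathbb H$.

The events in A.6(b) or A.6′(b) decrease in $n$, and the sums appearing there are bounded by A.3(a). Taking $T=1$, we find that almost surely, for all $y\in D$, $S_y(j,j+t)\to0$ weakly as $j\to\infty$, uniformly in $t\in[0,1]$. For $0<q\le1$, $S_y(u,u+q)$ is a signed sum of at most three such terms with $j\ge\lfloor u\rfloor$. Hence

$$
S_y(u,u+q)\to0\ \text{ weakly as }u\to\infty\qquad(y\in D,\ 0<q\le1).
\tag{b.1}
$$

Fix an outcome for which (b.1) and all the almost-sure hypotheses hold, and a ball $K$ containing the estimates.

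By A.3(a), $\theta^o$ is Lipschitz in norm. Its range lies in a $\rho$-compact set. If $\rho=d$, this set is $K$. Otherwise U.3(b) holds, and we take the union of the segments joining points of the norm closure of $\{\hat\theta_n\}$. By (F1) and (F2), every sequence $u_k\to\infty$ therefore has a subsequence along which $\theta^o(u_k+\cdot)$ converges uniformly on bounded intervals, in $\rho$ and hence in $d$. This proves the compactness assertion.

Call any such limit $x:\mathbb R\to K$ a *limit path*. Limit paths are Lipschitz, because the norm is weakly lower semicontinuous, and their translates are again limit paths. Since $u-t_{m(u)}\to0$, they are exactly the limits of subsequences of $\{\theta^n\}$.

(i) Let $x=\lim_k\theta^{n_k}$ be a limit path, put $u_k=t_{n_k}$, and fix $h\in\mathbb H$ and $\varepsilon>0$. Take $\eta$ from U.1. Then take $\delta$ from A.7 or A.7′ for the tolerance $\eta/2$. By U.2, this $\delta$ serves for every window. Put

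$$
N=\{\theta\in K:\ \rho(\theta,x(0))<\eta/2,\ \ d(\theta,x(0))<\delta/2\}.
$$

This set is open in $K$ both for $\rho$ and for the norm. In either case of the theorem $\langle\bar M(\cdot),h\rangle$ is norm continuous, so we can choose $y\in D\cap N$ with

$$
|\langle\bar M(y)-\bar M(x(0)),h\rangle|\le\varepsilon .
$$

Let $q\in(0,1]$ be any number so small that $x([-2q,q])\subset N$, and put $m_k=m(u_k+q)$. For large $k$, uniform convergence gives $\hat\theta_i\in N$ whenever $u_k-2q\le t_i\le u_k+q$. Since $a_i\to0$, this covers all $i$ from $m(u_k-q)$ to $m_k$. Thus (a.1) and (a.2) hold along $\{n_k\}$ with $q_1=q_2=q$, $\mu\equiv y$ and $\nu=\{\hat\theta_n\}$. By (a.3) and the definition of $N$, for large $k$,

$$
\rho_\Xi(\hat\xi_i,\xi_i(y))\le\eta\quad\text{and}\quad\rho(\hat\theta_i,y)\le\eta\qquad(n_k\le i\le m_k).
$$

Summing (2.1) gives

$$
\hat\theta_{m_k}-\hat\theta_{n_k}-(t_{m_k}-u_k)\bar M(y)-S_y(u_k,u_k+q)
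=\sum_{n_k\le i<m_k}a_i\big[M_i(\hat\xi_i,\hat\theta_i)-M_i(\xi_i(y),y)\big].
\tag{b.2}
$$

By U.1, the inner product of the right side with $h$ is at most $\varepsilon q$ in absolute value. By (b.1) and $t_{m_k}-u_k\to q$, the left side tends weakly to $x(q)-x(0)-q\bar M(y)$. Hence, for all sufficiently small $q>0$,

$$
\Big|\Big\langle\frac{x(q)-x(0)}q-\bar M(x(0)),\,h\Big\rangle\Big|\le2\varepsilon .
$$

So $\langle x(\cdot),h\rangle$ has right derivative $\langle\bar M(x(0)),h\rangle$ at zero. Applying this to the limit path $x(t+\cdot)$ gives the right derivative $\langle\bar M(x(t)),h\rangle$ at every $t$. By (F3), $x$ is a solution.

(ii) The visits to $C$ yield a limit path $x$ with $x(0)\in C$. By (i), $d(x(t),A)\to0$ for some $A\in\mathcal A$. Put $f(t)=d(\theta^o(t),A)$, a continuous function. Each value $d(x(t),A)$ is a limit of values of $f$ at times tending to infinity, so $\liminf_{t\to\infty}f(t)=0$.

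Suppose that $f(s_k)>\varepsilon>0$ for some $s_k\to\infty$. Take $\delta$ from the stability of $A$ for $K$ and $\varepsilon$, and let

$$
u_k=\max\{u\le s_k:\ f(u)\le\delta\}.
$$

Since $\liminf f=0$, these times exist for large $k$ and tend to infinity. Along a subsequence, $\theta^o(u_k+\cdot)$ converges to a limit path $z$, which is a solution with $d(z(0),A)\le\delta$. By stability, $d(z(t),A)<\varepsilon$ for all $t\ge0$, and $d(z(T),A)<\delta$ for some $T>0$. Uniform convergence on $[0,T]$ gives, for large $k$ in the subsequence,

$$
f<\varepsilon\ \text{ on }[u_k,u_k+T],\qquad f(u_k+T)<\delta .
$$

The first inequality forces $u_k+T<s_k$. The second then contradicts the maximality of $u_k$.

Therefore $f(t)\to0$, and so $d(\hat\theta_n,A)\to0$. Applying (F1) to $\langle\cdot,h\rangle$ on a ball containing $K$ and $A$ gives (2.2). ∎

**Proof of Proposition 3.1.** (i) Fix $K$, $h$ and $\varepsilon$, and let $B>0$ bound $\|M\|$ on $\Xi\times K$. The sequence $P_nh$ converges, so there are $h_1,\dots,h_r$ such that each $P_nh$ is within $\varepsilon/(4B)$ of one of them. Each function $\langle M,h_j\rangle$ is uniformly continuous on $\Xi\times K$ in the relevant metrics, by (F1) or by hypothesis. Choose one $\eta$ that serves all of them with tolerance $\varepsilon/2$. For arguments within $\eta$,

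$$
|\langle M(\xi,\theta)-M(\xi',\theta'),P_nh\rangle|\le\frac\varepsilon2+2B\cdot\frac{\varepsilon}{4B}=\varepsilon .
$$

Since $P_n$ is self-adjoint, this is U.1.

(ii) Enlarge $K$ to contain the estimates, assume (a.2), and fix an integer $l\ge1$. For large $n'$ we have $t_{n'-l}\ge t_{n'}-q_2$, and hence $d(\mu_i,\nu_i)\le2\delta$ for $n'-l\le i\le m(t_{n'}+q_1)$. Iterating the contraction inequality gives

$$
\|\xi_i(\mu)-\xi_i(\nu)\|_\Xi\le c^{\,l}\operatorname{diam}\Xi+\frac{2L_K\delta}{1-c}
\qquad\big(n'\le i\le m(t_{n'}+q_1)\big).
$$

Let $n'\to\infty$ and then $l\to\infty$. This proves A.7′ with $\delta=(1-c)\varepsilon/(2L_K)$, which does not involve $q_1$ or $q_2$. The version for $d_\Xi$ follows from (F1). ∎

**Proof of Proposition 4.1.** In each example, induction shows that the $n$th update equals $-p_n+w_n=v_n$, so $\hat\theta_n=p_n$. In Example 4.2 this uses $p_{n+1}\ne p_n$, which holds because $0<a_n\le1$. The required boundedness and continuity of $M_n$ and $\bar M$ are immediate from the formulas.

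For each fixed $\theta$, we have $M_n(\xi_n(\theta),\theta)=-\theta$ for all large $n$:

- In Example 4.1, the supports of the $\varphi_n$ are disjoint.
- In Example 4.2, $\xi_n(\theta)=0$ for $n\ge1$.
- In Example 4.3, the weak convergence of $b(t)$ to zero gives $\liminf_n\|\theta-p_n\|^2\ge\|\theta-e_0\|^2+\tfrac12>\tfrac14$.

Hence A.6(b) and A.6′(b) hold.

In Examples 4.1 and 4.3 the states do not depend on the parameters, so A.7, A.7′ and U.2 hold trivially. In Example 4.2, any two constant sequences generate identical states. To compare a constant with the estimates, put

$$
\gamma=\min_{0\le u\le2\pi}\ \max_{0\le s\le q_1}d\big(p(u+s),p(u)\big)>0 .
$$

Since $\|p_{m(t)}-p(t)\|\to0$, condition (a.2) would imply $\gamma\le2\delta$. With $\delta=\gamma/3$ it never holds, so A.7 and A.7′ are satisfied.

Assumption U.1 holds in Examples 4.2 and 4.3 because $M_n$ does not depend on $n$. Assumption U.3(b) holds in Examples 4.1 and 4.2 because the estimates are bounded and lie in a plane.

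Finally, the limit paths are the constant $e_0$ in Examples 4.1 and 4.3, and uniform motions around the unit circle in Example 4.2. None of them solves $\dot\theta=-\theta$. The estimates stay in a ball $C\subset da(\{0\})=\mathbb H$, but do not tend weakly to $0$. ∎

**Proof of Proposition 4.2.** The set $\Gamma$ is $d$-compact because $b(t)\to0$ weakly. Thus $\bar M$ vanishes exactly on $\Gamma$. It is weakly sequentially continuous, and Lipschitz in norm on balls. This gives A.3, A.3′, A.6(a), A.6′(a), U.1 and U.3(a).

Each nonzero equilibrium is a norm limit of other equilibria, so it is not asymptotically stable in norm. A solution with $\|x(0)\|<1/\sqrt2$ moves radially inward and converges in norm to an equilibrium, which can only be $0$. So the origin is asymptotically stable in norm, and it attracts the ball $C$ of radius $1/2$.

By induction, $\hat\theta_n=p_n$. During the $k$th trip, the curve has speed $1/k$ and $\|\bar M(p(t))\|\le2^{-k}$. Hence $\|\hat\xi_n\|\to0$, which gives A.6(b) and A.6′(b). There is no feedback, so A.7, A.7′ and U.2 hold.

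The curve visits both $0$ and $e_1$ on every trip, and $a_n\to0$. Therefore $\hat\theta_n\in C$ infinitely often, while $\limsup_n\langle\hat\theta_n,e_1\rangle=1$. ∎

## REFERENCES

1. M. Benaïm, Dynamics of stochastic approximation algorithms, *in* "Séminaire de Probabilités XXXIII," Lecture Notes in Mathematics 1709, pp. 1–68, Springer-Verlag, Berlin, 1999.
2. M. Benaïm, J. Hofbauer, and S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* **44** (2005), 328–348.
3. X. Chen and H. White, Nonparametric adaptive learning with feedback, *J. Econ. Theory* **82** (1998), 190–222.
4. J. G. Dai, On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models, *Ann. Appl. Probab.* **5** (1995), 49–77.
5. R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258, 2024.
6. C. M. Kuan and H. White, Adaptive learning with nonlinear dynamics driven by dependent processes, *Econometrica* **62** (1994), 1087–1114.
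7. S. R. Kulkarni and C. S. Horn, An alternative proof for convergence of stochastic approximation algorithms, *IEEE Trans. Autom. Control* **41** (1996), 419–424.
8. H. J. Kushner and D. S. Clark, "Stochastic Approximation Methods for Constrained and Unconstrained Systems," Springer-Verlag, New York, 1978.
9. H. J. Kushner and A. Shwartz, Stochastic approximation in Hilbert space: Identification and optimization of linear continuous parameter systems, *SIAM J. Control Optim.* **23** (1985), 774–793.
10. H. J. Kushner and G. Yin, "Stochastic Approximation and Recursive Algorithms and Applications," 2nd ed., Springer-Verlag, New York, 2003.
11. S. D. Liu, S. Chen, and S. Zhang, The ODE method for stochastic approximation and reinforcement learning with Markovian noise, *J. Mach. Learn. Res.* **26** (2025); arXiv:2401.07844.
12. L. Ljung, Analysis of recursive stochastic algorithms, *IEEE Trans. Autom. Control* **22** (1977), 551–575.
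13. S. Majewski, B. Miasojedow, and E. Moulines, Analysis of nonsmooth stochastic approximation: The differential inclusion approach, arXiv:1805.01916, 2018.
14. H. Robbins and S. Monro, A stochastic approximation method, *Ann. Math. Statist.* **22** (1951), 400–407.
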